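# GRADIENT DESCENT COMPETES WITH EVERY CONFORMAL AND WARPED METRIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An objective that is not smooth in the Euclidean sense can often be made smooth by a conformal or warped change of metric. We determine which of these metrics work for a given function, and we give a formula for the best conformal one. We then show that the metric need not be known. A single Euclidean gradient method attains the guarantee of Riemannian gradient descent for all conformal metrics simultaneously, up to an absolute constant and an additive logarithm. The logarithm is necessary up to a log-log factor, and it disappears for cross-entropy networks. Layerwise backtracking does the same for warped products. The proofs rest on a dimension-free structure theorem: near each point, a conformally smooth function either has an almost constant gradient or resembles the logarithm of a distance.

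## 1 INTRODUCTION

Generalized smoothness conditions replace the bound $\|\nabla^2 f\|\le L$ with one that may grow with the gradient (Zhang et al., 2020; Li et al., 2023) or with the parameters (Flynn, 2017). Anonymous (2026) proposed a geometric alternative: keep the constant bound and change the metric. If $f$ has Hessian bounded by $L$ in a complete Riemannian metric $g$, then geodesic gradient descent satisfies

$$\min_{k\le T}\|\operatorname{grad}^g f(x_k)\|_g^2\le \frac{2L\Delta}{T},\qquad \Delta=f(x_1)-\inf f. \tag{1}$$

That paper shows that $(L_0,L_1)$-smoothness is smoothness in one particular conformal metric. It also constructs conformal and warped metrics for two-layer networks, and computes their geodesics.

Two questions remain. First, the known criteria for a metric to work are only sufficient. The Riemannian Hessian is the Euclidean Hessian plus connection terms, and a well-chosen metric might make these cancel. What is the best that metric design can achieve? Second, using (1) requires finding the metric and solving its geodesic equations. How much of the guarantee survives if we only know that a good metric exists?

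We answer both questions for the two families of metrics used in that paper.

**Contributions.**

- We characterize smoothness in conformal and warped metrics up to absolute constants (Theorems 4.2 and 4.7), and we identify the optimal conformal metric of any smooth function (Theorem 4.3).
- We give a gradient method that takes straight steps and uses no metric. For every conformal metric in which $f$ is $L$-smooth, it reaches Riemannian gradient norm $\epsilon$ in $O(L\Delta/\epsilon^2+\log(G_{\max}/\epsilon))$ iterations, where $G_{\max}$ is the largest Euclidean gradient norm at an iterate (Theorem 5.1). The additive term is nearly optimal among all local algorithms (Theorem 6.1).
- For cross-entropy networks, each step of Armijo gradient descent makes a constant fraction of the progress guaranteed by the best conformal metric (Theorem 5.3). We also prove stochastic and layerwise versions (Theorems 5.4 and 5.5).

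The main tool is the structure theorem, Theorem 4.6. It assumes no bound on the Euclidean Hessian or on the derivatives of the metric, and its constant does not depend on the dimension.

## 2 BACKGROUND

Throughout, $f:\mathbb R^n\to\mathbb R$ is $C^2$ and $n\ge2$. The symbols $\nabla$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $C$ denotes an absolute constant that may change between occurrences. For a metric $g$ we write

$$G=\|\nabla f\|,\qquad Y=\operatorname{grad}^g f,\qquad \gamma=\|Y\|_g .$$

We call $f$ **$L$-smooth in $g$** if $\|\operatorname{Hess}^g f\|_g\le L$ everywhere, where $L>0$. In that case $|d\gamma(v)|\le L\|v\|_g$ wherever $\gamma>0$. If $g$ is complete, the step $\operatorname{Exp}_x(-Y/L)$ lowers $f$ by at least $\gamma(x)^2/2L$ (Boumal, 2023), which gives (1).

**Definition 2.1.** Split $x$ into blocks $x^1,\dots,x^m$. A **layerwise metric** has the form

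$$g_x(v,v)=\sum_j e^{2h_j(x)}\|v^j\|^2,\qquad h_j\ge0\text{ smooth}.$$

It is **conformal** if $m=1$. It is **warped** if $x=(p,q)$ and $g=\|dp\|^2+e^{2h(p)}\|dq\|^2$. It is **cross-warped** if no $h_j$ depends on its own block $x^j$.

The normalization $h_j\ge0$ is also used by Anonymous (2026), and it makes $g$ complete. Cross-warped metrics include iterated and doubly warped products.

We recall the Hessian formulas from that paper (equation 9 and Corollary B.3). In a conformal metric, $\operatorname{Hess}^g f$ has matrix

$$E=\nabla^2f-\nabla h\,\nabla f^T-\nabla f\,\nabla h^T+\langle\nabla h,\nabla f\rangle I, \tag{2}$$

and $L$-smoothness means $\|E\|\le Le^{2h}$. In a warped metric its blocks are

$$E_{pp}=f_{pp},\qquad E_{pq}=f_{pq}-\nabla h\,f_q^T,\qquad E_{qq}=f_{qq}+e^{2h}\langle\nabla h,f_p\rangle I, \tag{3}$$

where subscripts on $f$ denote partial derivatives.

## 3 RELATED WORK

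**Generalized smoothness and adaptivity.** The closest work is Anonymous (2026), whose Theorem 4.3 obtains smoothness by bounding the terms of (2) and (3) separately. Flynn (2017) and Mu & Klabjan (2026) derive parameter-dependent smoothness bounds for deep networks. Backtracking (Armijo, 1966) is known to adapt to $(L_0,L_1)$-smoothness and related conditions (Hübler et al., 2024; Vaswani & Babanezhad, 2025). Berahas et al. (2023) assume an oracle for local Lipschitz constants. These analyses all start from a bound on the variation of the Euclidean gradient. In our setting no such bound is given, and obtaining one is the main difficulty.

**Optimization on manifolds and lower bounds.** Riemannian methods take the geometry as an input (Boumal, 2023). Püschel (2026) reformulates such methods to avoid explicit use of the inner product, which is a different question from competing with an unknown metric. Carmon et al. (2020) show that, in sufficiently high dimension, randomized first-order methods need $\Omega(L\Delta/\epsilon^2)$ queries to find an $\epsilon$-stationary point of a Euclidean $L$-smooth function. For functions that are merely Lipschitz, even approaching such a point takes exponentially many queries in the dimension (Kornowski & Shamir, 2022).

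**Quasiconformal vector fields.** Ahlfors (1976) and Reimann (1976) studied fields whose symmetric Jacobian is a scalar matrix up to a bounded error. Lemma A.2 is a classical estimate from their theory. We observe that the Riemannian gradient of a conformally smooth function is such a field. The blow-up argument for Theorem 4.6 is modeled on canonical neighborhood arguments in Ricci flow (Perelman, 2002), from which we also borrow the word "neck". The proof of Theorem 4.7 uses the idea behind the inequality of Glaeser (1963).

## 4 FUNCTION CLASSES

We begin by isolating the part of the Hessian that no conformal metric can cancel.

**Definition 4.1.** Where $G>0$, let $\nu=\nabla f/G$ and $P=I-\nu\nu^T$. The **conformal Hessian** of $f$ is

$$\mathsf Cf=P(\nabla^2f)P+\nabla^2f[\nu,\nu]\,P .$$

**Theorem 4.2.** *If $f$ is $L$-smooth in the conformal metric with factor $e^{2h}$, then on $\{G>0\}$,*

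$$\|\mathsf Cf\|\le2Le^{2h}\qquad\text{and}\qquad\|\nabla(e^{-2h}G^2)\|\le2LG. \tag{4}$$

*Conversely, (4) implies that $f$ is $4L$-smooth in this metric.*

For fixed $L$, the guarantee (1) is strongest when $\gamma^2=e^{-2h}G^2$ is largest. By (4), maximizing $\gamma^2$ is an obstacle problem with a gradient constraint. Let $d_f(x,y)$ be the infimum of $\int G\,ds$ over curves from $x$ to $y$. Define

$$u_*(x)=\inf_y\{\phi(y)+2L\,d_f(x,y)\},\qquad \phi=\frac{G^2}{\max\{1,\|\mathsf Cf\|/2L\}},$$

with $\phi=0$ at critical points.

**Theorem 4.3.** *Every conformal metric in which $f$ is $L$-smooth has $\gamma^2\le u_*$ everywhere. If $f$ is $C^\infty$, then for each $\theta>0$ there is a conformal metric in which $f$ is $4L$-smooth and $\gamma^2\ge(u_*-\theta)/3$ everywhere.*

Thus the factor $G^2/u_*$ is optimal at all points at once, up to constants and a regularization where $u_*$ is small. The next example shows that the cancellation in (2) can be arbitrarily large.

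**Example 4.4.** Let $f=x_1+a\chi(x)x_1x_2\log(\|x\|^2+\theta)$, where $\chi$ is a bump function equal to $1$ near $0$ and $0<\theta\le1$. Fix $a>0$ small enough that $1/2\le G\le2$ for all $\theta$, and take $h=\log(2G)$. Then $\gamma$ is constant. Up to bounded terms, $\nabla^2f$ is $O(1+|\log\|x\||)$ times $e_1e_2^T+e_2e_1^T$. This matrix contributes nothing to $\mathsf Cf$ when $\nu=e_1$, and $\|\nu-e_1\|=O(\|x\|(1+|\log\|x\||))$. Hence $h$ and $L$ stay bounded as $\theta\to0$, while $\|\nabla^2f(0)\|\to\infty$.

Although the Euclidean Hessian cannot be bounded, the Euclidean gradient is controlled at the scale of one step. Let

$$R(x)=\frac{e^{-2h(x)}G(x)}{L}=\frac{\gamma(x)^2}{L\,G(x)},$$

which is the Euclidean length of the tangent vector $Y(x)/L$.

**Definition 4.5.** A noncritical point $x$ lies in a **neck** with center $c$, radius $\rho=\|x-c\|>0$ and sign $\varsigma=\pm1$ if $\nu(x)=\varsigma(x-c)/\rho$ and

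$$\Big\|\nabla f(y)-\varsigma G(x)\rho\,\frac{y-c}{\|y-c\|^2}\Big\|\le10^{-3}\frac{G(x)\rho}{\|y-c\|}\quad\text{for }\ \frac{\rho}{10}\le\|y-c\|\le10\rho, \tag{5}$$

$$G(y)\le G(x)/4\quad\text{for }\ 9\rho\le\|y-x\|\le R(x). \tag{6}$$

**Theorem 4.6.** *There is an absolute constant $K\ge1000$ with the following property. Let $f$ be $L$-smooth in a conformal metric, and let $G(x)>0$. Then at least one of the following holds.*

*(a) $\|\nabla f(y)-\nabla f(x)\|\le G(x)/8$ whenever $\|y-x\|\le R(x)/K$.*

*(b) The point $x$ lies in a neck of radius $\rho\ge R(x)/\big(100(1+h(x))\big)$.*

The idea of the proof is as follows. On every two-dimensional plane, the field $Y$ satisfies the Cauchy–Riemann equations up to an error $L$. If (a) fails, then $Y$ varies so quickly that this error is negligible after rescaling. The rescaled field is then a sum of a translation, a dilation and a rotation. A rotation would make $f$ multivalued, so only the dilation remains, and this gives a neck.

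Conformality is essential here. Consider the spiral $\Phi(\zeta)=e^{i\vartheta(|\zeta|)}\zeta$ of John (1961), with $\vartheta=\pi$ near $0$, $\vartheta=0$ outside an arbitrarily small disc, and $|r\vartheta'(r)|\le\delta<1$. The function $\operatorname{Re}\Phi$ has zero Hessian in the pullback metric, which distorts lengths by a factor within $1\pm\delta$. Yet its gradient reverses direction inside the disc.

Warped products turn out to allow no cancellation.

**Theorem 4.7.** *If $f$ is $L$-smooth in a warped metric, then each of*

$$\|f_{pp}\|,\quad e^{-h}\|f_{pq}\|,\quad e^{-2h}\|f_{qq}\|,\quad|\langle\nabla h,f_p\rangle|,\quad e^{-h}\|\nabla h\|\|f_q\|$$

*is at most $21L$ everywhere. Conversely, if each is at most $L$, then $f$ is $4L$-smooth in the metric.*

So the sufficient conditions of Anonymous (2026, Definition 4.2) become necessary once $\|\nabla h\|\|f_p\|$ is replaced by $|\langle\nabla h,f_p\rangle|$.

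## 5 OPTIMIZATION ANALYSIS

From now on $f$ is bounded below. Our method has one parameter $\tau>0$, a target for the decrease per step. It starts with $t_1=\tau$ and stops if it reaches a critical point. At iteration $k$ it forms the trial point

$$y_k=x_k-t_k\frac{\nabla f(x_k)}{\|\nabla f(x_k)\|^2}.$$

The trial is accepted if $\|\nabla f(z)-\nabla f(x_k)\|\le G(x_k)/4$ for both $z=y_k$ and $z=(x_k+y_k)/2$. Then

$$(x_{k+1},t_{k+1})=\begin{cases}(y_k,\ \min\{2t_k,\tau\})&\text{if accepted},\\ (x_k,\ t_k/2)&\text{otherwise}.\end{cases} \tag{7}$$

The step has the form used by Polyak (1969). Controlling it through gradient differences is in the spirit of Malitsky & Mishchenko (2020).

**Theorem 5.1.** *Run (7). Take any conformal metric and any $L$ such that $f$ is $L$-smooth in that metric, and put $\epsilon^2=KL\tau$. If $\|\operatorname{grad}^gf(x_k)\|_g>\epsilon$ for all $k\le T$, then*

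$$T\le\frac{2KL\Delta}{\epsilon^2}+C(1+H),\qquad H=\max_{k\le T}h(x_k)\le\log\frac{\max_{k\le T}G(x_k)}{\epsilon}.$$

*In particular, if $\tau=4\Delta/T$ and $T>2C(1+H)$, then $\min_{k\le T}\gamma(x_k)^2\le4KL\Delta/T$.*

The iterates do not depend on the metric or on $L$, so one run satisfies all of these bounds together. The proof shows that rejections occur only in necks. Necks of a given sign are nested along a descending path, and their radii change geometrically, so there are only $O(1+H)$ of them.

### 5.1 Network losses

A neck requires a bounded component of a level set, and many training problems have none.

**Assumption 5.2.** *Every connected component of every level set of $f$ is unbounded.*

This holds for the softmax cross-entropy loss of any network with output biases, because adding a constant to all of those biases leaves the loss unchanged.

The **Armijo step** is $x^+=x-\eta\nabla f(x)$, where $\eta$ is the largest element of $\{1,\frac12,\frac14,\dots\}$ with $f(x^+)\le f(x)-\eta G(x)^2/2$.

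**Theorem 5.3.** *Under Assumption 5.2, for every $L\ge1$ and every conformal metric in which $f$ is $L$-smooth, the Armijo step satisfies*

$$f(x^+)\le f(x)-\frac{\gamma(x)^2}{4KL}.$$

Consequently $\sum_k\gamma(x_k)^2\le4KL\Delta$ along Armijo gradient descent. If in addition $\gamma^2\ge2\mu(f-\inf f)$, the optimality gap contracts by a factor $1-\mu/(2KL)$ per step. For $C^\infty$ functions, Theorem 4.3 shows that each step gains at least $u_*(x)/(48KL)$.

For the stochastic version, fix $T$, a failure probability $\beta\in(0,1)$ and a positive bound $\bar\Delta\ge\Delta$. At $x_k$, draw $\lceil8\log(T/\beta)\rceil$ independent minibatch gradients of size $T$. Let $v_k$ be the one that is the center of the smallest ball containing more than half of them (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016). Set

$$x_{k+1}=x_k-\frac{3\bar\Delta}{T}\,\frac{v_k}{\|v_k\|^2}, \tag{8}$$

with $x_{k+1}=x_k$ if $v_k=0$.

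**Theorem 5.4.** *Let Assumption 5.2 hold, and let $f$ be $L$-smooth in a conformal metric. Suppose the Euclidean stochastic gradients $\hat v$ are unbiased and have Riemannian variance at most $\sigma^2$, that is, $\mathbb E\|\hat v-\nabla f(x)\|^2\le\sigma^2e^{2h(x)}$. Then with probability at least $1-\beta$, the iterates (8) satisfy*

$$\min_{k\le T}\gamma(x_k)^2\le\frac{\max\{4KL\bar\Delta,\ 576\sigma^2\}}{T}.$$

For fixed $\beta$ and $N$ samples in total, this rate is $O(\sqrt{\log N/N})$. The rate of Riemannian Adagrad-Norm in Anonymous (2026, Theorem 5.6) is $O(\log N/\sqrt N)$. That result concerns a random iterate rather than the best one, and it requires the metric, a retraction and bounded Riemannian stochastic gradients.

Finally, the **layerwise Armijo step** computes the Armijo step in each block separately and keeps the one with the lowest loss.

**Theorem 5.5.** *Let $L\ge1$. If $f$ is $L$-smooth in a warped metric, the layerwise Armijo step lowers $f$ by at least $\gamma(x)^2/(168L)$. If $f$ is $L$-smooth in a cross-warped metric with $m$ blocks, each of dimension at least two, the step lowers $f$ by at least*

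$$\frac{\gamma(x)^2}{4000\,L\,m(1+\log m)}.$$

Anonymous (2026, Theorem 5.3 and Corollary 5.7) verifies smoothness and bounded stochastic gradients for two-layer networks in both of its metrics. Theorems 5.3–5.5 therefore apply to those networks, in those metrics and in any better ones from the same families.

## 6 GEODESICS

The first term in Theorem 5.1 is optimal already for $h=0$ (Carmon et al., 2020). We now show that the second term is nearly optimal. Call an algorithm **local** if each query reveals $f$ and $h$ only on an arbitrarily small neighborhood of the query point. Its output counts as a query.

**Theorem 6.1.** *For every $n\ge2$ and every sufficiently large integer $N$, there is a distribution over pairs $(f,h)$ on $\mathbb R^n$ with the following properties. The function $f$ is $C$-smooth in the conformal metric with factor $e^{2h}$, and*

$$0\le h\le9N\log N,\qquad f(0)-\inf f\le C\log N .$$

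*Any randomized local algorithm making at most $N/4$ queries finds a point with $\gamma\le1/2$ with probability at most $1/2$.*

Write $H=9N\log N$. By (1), geodesic descent solves these instances in $O(\log H)$ steps. Local algorithms need $\Omega(H/\log H)$ queries, even though they can evaluate the metric, and method (7) needs $O(H)$. Up to a factor $\log H$, the additive term is therefore the worst-case cost of doing without the exponential map.

## 7 CONCLUSION

For conformal and warped metrics, the existence of a smoothing metric is enough to obtain its convergence guarantee. These metrics can be chosen after the algorithm has run, and they need not have tractable geodesics.

Several questions remain open. Our constant $K$ comes from a limiting argument and is not explicit. A factor $\log H$ separates the additive terms in Theorems 5.1 and 6.1. We also do not know whether the Riemannian rate can be matched for general layerwise metrics, or under a one-sided Hessian bound.

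# Appendix

## A PROOFS FOR SECTION 4

### A.1 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* On $\{G>0\}$, formula (2) gives

$$E\nu=\nabla G-G\nabla h,\qquad PEP=P(\nabla^2f)P+G\langle\nabla h,\nu\rangle P.$$

Therefore

$$\nabla(e^{-2h}G^2)=2e^{-2h}G\,E\nu,\qquad\mathsf Cf=PEP+E[\nu,\nu]P .$$

So $\|E\|\le Le^{2h}$ implies (4). Conversely, (4) gives $\|E\nu\|\le Le^{2h}$ and $\|PEP\|\le3Le^{2h}$. Splitting $E$ into diagonal and off-diagonal blocks yields $\|E\|\le4Le^{2h}$. This extends to the closure of $\{G>0\}$ by continuity, and $E=0$ elsewhere. □

*Proof of Theorem 4.3.* By (4) and $h\ge0$, we have $\gamma^2\le\phi$ and $\|\nabla\gamma^2\|\le2LG$. Both inequalities also hold at critical points. Integrating along curves gives $\gamma^2\le u_*$.

For the converse, note that $u_*\le\phi\le G^2$, and that $u_*$ is locally Lipschitz with $\|\nabla u_*\|\le2LG$ almost everywhere. Mollify $(u_*-\theta/2)_+$ using a locally finite partition of unity and sufficiently small radii. This gives a smooth $v\ge0$, supported in $\{u_*\ge\theta/4\}$, with

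$$|v-(u_*-\theta/2)_+|\le\theta/4,\qquad\|\nabla v\|\le3LG .$$

Then $u_*-\theta\le v\le\phi$, and $v/G^2$ extends by zero to a smooth function.

Next choose a smooth $w_0>0$ such that

$$w_0\max\{1,\|\nabla^2f\|/L\}\le1,\qquad G\|\nabla w_0\|+2w_0\|\nabla^2f\|\le2L .$$

A locally finite sum of bump functions with small enough positive coefficients has these properties. Since $\|\mathsf Cf\|\le2\|\nabla^2f\|$, they imply $w_0G^2\le\phi$ and $\|\nabla(w_0G^2)\|\le2LG$.

Set $e^{-2h}=v/(3G^2)+w_0/2\le1$. Then $\gamma^2=v/3+w_0G^2/2$ satisfies $\gamma^2\le\phi$ and $\|\nabla\gamma^2\|\le2LG$. So (4) holds, and $\gamma^2\ge(u_*-\theta)/3$. □

### A.2 The Riemannian gradient is quasiconformal

In this subsection $f$ is $L$-smooth in a layerwise metric, and block $j$ has dimension at least two. Fix $x$ with $\gamma_0=\gamma(x)>0$. Choose a smooth $\varphi$ on $[0,\infty)$ with $\varphi=1$ on $[0,2]$, $s\varphi(s)\le3$ and $0\le(s\varphi)'\le1$. Then $0<\varphi\le1$ and $s|\varphi'(s)|\le1$. Define the $C^1$ field

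$$Z=\varphi(\gamma/\gamma_0)\,Y,\qquad\text{so that}\qquad\|Z^j\|\le3\gamma_0e^{-h_j}.$$

Given a point $y$ and orthonormal vectors $e_1,e_2$ in block $j$, the corresponding **section** of $Z$ is

$$W(s+it)=\langle Z(y+se_1+te_2),e_1\rangle+i\langle Z(y+se_1+te_2),e_2\rangle .$$

**Lemma A.1.** *Every section satisfies $|\bar\partial W|\le2L$.*

*Proof.* Apply the identity $\mathcal L_Yg=2\operatorname{Hess}^gf$ to a constant vector $v$ in block $j$:

$$e^{2h_j}\big(dh_j(Y)\|v\|^2+\langle DY\,v,v\rangle\big)=\operatorname{Hess}^gf[v,v].$$

Hence the Jacobian of $Y^j$ in $x^j$ is the sum of a scalar matrix, a skew matrix and a matrix of norm at most $L$. The Jacobian of $Z^j$ is $\varphi$ times this, plus a rank-one term of norm at most

$$e^{-h_j}\gamma\cdot\gamma_0^{-1}|\varphi'(\gamma/\gamma_0)|\cdot Le^{h_j}\le L.$$

Scalar and skew matrices contribute nothing to $\bar\partial W$, and any other matrix contributes at most its norm. □

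**Lemma A.2.** *Let $W:\mathbb C\to\mathbb C$ be $C^1$ with $|W|\le M$ and $|\bar\partial W|\le\mu$. Put $Q(\zeta)=(W(\zeta)-W(0))/\zeta$. For $\zeta,\zeta'\neq0$,*

$$|Q(\zeta)|\le\mu\Big(11+4\log\Big(1+\frac{M}{\mu|\zeta|}\Big)\Big), \tag{9}$$

$$|Q(\zeta)-Q(\zeta')|\le\mu\big(28+4\big|\log|\zeta/\zeta'|\big|\big). \tag{10}$$

*Proof.* For $a\ge2|\zeta|$, the Cauchy–Pompeiu formula gives

$$Q(\zeta)=\frac1{2\pi i}\oint_{|z|=a}\frac{W(z)\,dz}{z(z-\zeta)}-\frac1\pi\int_{|z|\le a}\frac{\bar\partial W(z)}{z(z-\zeta)}\,dA .$$

The first term has modulus at most $2M/a$. The modulus of the kernel is at most $|\zeta|^{-1}(|z|^{-1}+|z-\zeta|^{-1})$ everywhere, and at most $2|z|^{-2}$ for $|z|\ge2|\zeta|$. Hence

$$\frac1\pi\int_{|z|\le a}\frac{dA}{|z||z-\zeta|}\le10+4\log\frac{a}{2|\zeta|}. \tag{11}$$

Taking $a=2|\zeta|+2M/\mu$ proves (9).

For (10), suppose $|\zeta|\le|\zeta'|$, subtract the two formulas, and let $a\to\infty$. By (11), the disc $|z|\le2|\zeta'|$ contributes at most $\mu(20+4\log|\zeta'/\zeta|)$. Outside it the kernels differ by at most $8|\zeta'||z|^{-3}$, which contributes at most $8\mu$. □

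The **fiber** through $x$ consists of the points that differ from $x$ only in block $j$.

**Lemma A.3.** *Suppose $h_j\ge\underline h$ on the fiber and $b=\|Y^j(x)\|>0$. Put $\Lambda=1+\log(\gamma_0e^{-\underline h}/b)\ge1$. Then $\|Z^j(y)-Z^j(x)\|\le b/10$ for all $y$ in the fiber with $\|y-x\|\le b/(1000L\Lambda)$.*

*Proof.* Take a section at $x$ whose plane contains the vectors $y-x$ and $Z^j(y)-Z^j(x)$. Apply (9) with $\mu=2L$ and $M=3be^{\Lambda-1}$. The resulting bound on $\|Z^j(y)-Z^j(x)\|$ increases with $\|y-x\|$. At the stated radius it equals

$$\frac{b}{500\Lambda}\big(11+4\log(1+1500\Lambda e^{\Lambda-1})\big)\le\frac{b(11+32\Lambda)}{500\Lambda}<\frac b{10}.\qquad\square$$

### A.3 Proof of Theorem 4.6

Now the metric is conformal. Write $G_0=G(x)$, $R=R(x)$ and $b=\|Y(x)\|=\gamma_0^2/G_0=LR$. Where $Z\ne0$ we have $\|\nabla\log\gamma\|\le Le^h/\gamma=L/\|Y\|\le L/\|Z\|$. So along any curve from $x$ on which $Z\ne0$,

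$$|\log(\gamma/\gamma_0)|\le L\int\frac{ds}{\|Z\|},\qquad\text{and}\qquad\nabla f=\frac{\gamma^2Z}{\|Z\|^2}\ \text{ where }\gamma\le2\gamma_0. \tag{12}$$

Let $r\in(0,\infty]$ be the largest radius such that $\|Z-Z(x)\|\le b/10$ on the ball $B(x,r)$. Lemma A.3 with $\underline h=0$ gives $r\ge R/(1000(1+h(x)))$.

**Step 1: the case $r\ge R/K$.** On $B(x,R/K)$ we have $\|Z\|\ge0.9b$, so (12) gives $|\log(\gamma/\gamma_0)|\le1/900$. We use the identity

$$\Big\|\frac{v}{\|v\|^2}-\frac{w}{\|w\|^2}\Big\|=\frac{\|v-w\|}{\|v\|\|w\|}.$$

It shows that $\|\nabla f(y)-\nabla f(x)\|\le(e^{1/450}/9+e^{1/450}-1)G_0<G_0/8$ on this ball. This is (a).

**Step 2: rescaling.** Suppose instead that $r<R/K$. Put $\rho=10r$, which satisfies the lower bound in (b), and define

$$\delta=\rho/R<10/K,\qquad V(z)=Z(x+\rho z)/b,\qquad A(z)=V(z)-V(0).$$

Then $V(0)=\nu(x)$. By the maximality of $r$, the maximum of $\|A\|$ on the sphere $\|z\|=1/10$ equals $1/10$. All sections of $V$ are bounded and satisfy $|\bar\partial W|\le2\delta$. Equation (12) becomes

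$$|\log(\gamma/\gamma_0)|\le\delta\int\frac{ds}{\|V\|},\qquad\nabla f=G_0\frac{\gamma^2}{\gamma_0^2}\frac{V}{\|V\|^2}\ \text{ where }\gamma\le2\gamma_0. \tag{13}$$

Let $\lambda(z)=\langle A(z),z\rangle/\|z\|^2$. We claim that

$$\|A(z)\|\le\|z\|\big(1+C\delta(1+|\log\|z\||)\big), \tag{14}$$

$$\|A(z+z')-A(z)-A(z')\|\le C\delta(\|z\|+\|z'\|), \tag{15}$$

$$|\lambda(z)-\lambda(z')|\le C\delta\big(1+|\log(\|z\|/\|z'\|)|\big). \tag{16}$$

Each follows from (10) on a suitable plane.

- For (14), put $z'=z/(10\|z\|)$ and use a plane containing $z$ and $A(z)/\|z\|-A(z')/\|z'\|$.
- For (15), take $\zeta'=-\zeta$ in a section at $w$ whose plane contains $v$ and $V(w+v)+V(w-v)-2V(w)$. This bounds the latter vector by $C\delta\|v\|$. Apply this bound at $w=(z+z')/2$ with $v=(z\pm z')/2$, and subtract.
- For (16), use a plane containing $z$ and $z'$, on which $\lambda=\operatorname{Re}Q$.

**Step 3: $A$ is close to $\pm I$.** We claim that for each $\theta>0$ there is $\delta_0>0$, depending only on $\theta$, such that $\delta\le\delta_0$ implies

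$$\sup_{\|z\|\le11}\|A(z)-\varsigma z\|\le\theta\quad\text{for some }\varsigma\in\{\pm1\}. \tag{17}$$

Suppose not, and take counterexamples $V_i$ on $\mathbb R^{n_i}$ with $\delta_i\to0$. Fix a free ultrafilter, and take all limits along it. Let $\mathcal H$ be the ultraproduct of the spaces $\mathbb R^{n_i}$ (Heinrich, 1980). This is the Hilbert space of bounded sequences $(z_i)$, modulo those with $\lim\|z_i\|=0$, with inner product $\lim\langle z_i,z_i'\rangle$. Its dimension is at least two.

By (14) and (15), the map $A_\infty:(z_i)\mapsto(A_i(z_i))$ is well defined and additive on $\mathcal H$, and $\|A_\infty z\|\le\|z\|$. It is therefore linear. Its norm is $1$ by the normalization in Step 2. By (16), $A_\infty=\lambda I+\Omega$ for a scalar $\lambda$ and a skew-adjoint operator $\Omega$.

Let $v_0=(V_i(0))$, a unit vector, and put $V_\infty(z)=v_0+A_\infty z$. On $\mathcal U=\{V_\infty\ne0\}$ consider the form

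$$\alpha=\frac{\langle V_\infty,dz\rangle}{\|V_\infty\|^2}.$$

Take a closed polygon in $\mathcal U$ through $0$. Choosing representatives of its vertices gives closed polygons through $0$ in each $\mathbb R^{n_i}$. By (14) and (15), the norm of $V_i$ and its inner products with the edge vectors converge uniformly along these polygons. Thus $\int ds/\|V_i\|$ has a finite limit, and (13) shows that $\gamma/\gamma_0\to1$ uniformly along them. The integral of $\nabla f$ around a closed polygon is zero, so (13) gives $\oint\alpha=0$.

Suppose that $\Omega\ne0$. Then $A_\infty$ has rank at least two, since it is either injective or a nonzero skew operator. So the complement of $\mathcal U$ is empty or a closed affine subspace of codimension at least two. Hence $\mathcal U$ is polygonally connected, and $\alpha$ is exact on it.

In particular, the Jacobian of $V_\infty/\|V_\infty\|^2$ at $0$ is symmetric. This Jacobian is $A_\infty-2v_0(A_\infty^Tv_0)^T$, and its symmetry says that

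$$\Omega=(\Omega v_0)v_0^T-v_0(\Omega v_0)^T .$$

Thus $\Omega v_0\ne0$, and the plane spanned by $v_0$ and $\Omega v_0$ is invariant under $\Omega$. Identify this plane with $\mathbb C$. On it, $V_\infty(\zeta)=v_0+a\zeta$ with $\operatorname{Im}a\ne0$, and $\alpha=\operatorname{Re}(d\zeta/V_\infty)$. The integral of $\alpha$ around the zero of $V_\infty$ is $\operatorname{Re}(2\pi i/a)\ne0$, which contradicts exactness.

Hence $\Omega=0$, and $A_\infty=\varsigma I$ for a sign $\varsigma$. But each counterexample has a point with $\|z_i\|\le11$ and $\|A_i(z_i)-\varsigma z_i\|>\theta$. This contradiction proves (17).

**Step 4: the neck.** Put $c=x-\varsigma\rho\,\nu(x)$ and write $y=x+\rho z$. On the annulus in (5), estimate (17) reads

$$\|V(z)-\varsigma(y-c)/\rho\|\le\theta.$$

For small $\theta$ this gives $\|V\|\ge1/20$ there. Each point of the annulus is joined to $x$ within it by a curve of rescaled length at most $\pi+9$. By (13), $\gamma/\gamma_0=1+O(\delta)$ on the annulus, and (5) follows when $\theta$ and $\delta$ are small.

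For $9\le\|z\|\le1/\delta$, estimates (16) and (17) give

$$\varsigma\lambda(z)\ge1-\theta-C\delta(1+\log(1/\delta))\ge0.9.$$

So $\|V(z)\|\ge0.9\|z\|-1\ge0.7\|z\|$. The sphere $\|z\|=9$ lies in the annulus. Continuing radially from it, (13) gives $\gamma/\gamma_0=1+O(\delta\log(1/\delta))$, and then $G(y)\le G_0/4$. This is (6).

All the smallness requirements are absolute. We fix $\theta$, and then take $K$ large enough. □

### A.4 Proof of Theorem 4.7

The converse follows by splitting (3) into diagonal and off-diagonal blocks.

For the forward direction, fix $(p,q)$ with $k=\|\nabla h(p)\|>0$, and fix a unit vector $w$ in the second block. Put $N=\nabla h(p)/k$ and $q(s)=q+se^{-h(p)}w$. Define

$$u(s)=e^{-h(p)}\langle f_q,w\rangle,\qquad v(s)=\langle f_p,N\rangle,\qquad\zeta=u+iv,$$

where the derivatives are evaluated at $(p,q(s))$. Let $a=|\zeta(0)|$. It suffices to prove $ka\le20L$. This bounds the last two quantities in the theorem by $20L$, and (3) then bounds the first three by $21L$. When $k=0$ the last two quantities vanish.

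By (3),

$$\zeta'-ik\zeta=e^{-2h}E_{qq}[w,w]+ie^{-h}E_{pq}[N,w].$$

The right side consists of two orthogonal components of the Riemannian Hessian applied to a unit vector, so its modulus is at most $L$. Hence $|\zeta(s)-e^{iks}\zeta(0)|\le L|s|$.

Suppose $ka>20L$. Choose $|s_0|\le\pi/k$ with $e^{iks_0}\zeta(0)=a$, and let $s_\pm=s_0\pm\pi/(6k)$. On $[s_-,s_+]$ we have $L|s|<a/5$, and therefore

$$0.6a\le u\le1.2a,\qquad v(s_+)-v(s_-)\ge0.6a .$$

Define $D(t)=f(p-tN,q(s_+))-f(p-tN,q(s_-))$. Then

$$D(0)=\int_{s_-}^{s_+}u\,ds\le\frac{1.3a}{k},\qquad D'(0)\le-0.6a,\qquad D''\le2L .$$

The derivative of $e^{-h}f_q$ in $p$ has norm $e^{-h}\|E_{pq}\|\le L$. So at $t=0.3a/L$, the quantity $\langle f_q,w\rangle$ is still positive at $(p-tN,q(s))$ for all $s\in[s_-,s_+]$. It follows that

$$0\le D(t)\le\frac{1.3a}{k}-\frac{0.18a^2}{L}+\frac{0.09a^2}{L}.$$

This gives $ka<15L$, a contradiction. □

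## B PROOFS FOR SECTION 5

Integrating (5) along a circular arc and then a radial segment gives, on the annulus of a neck,

$$\Big|f(y)-f(x)-\varsigma G(x)\rho\log\frac{\|y-c\|}{\rho}\Big|\le0.006\,G(x)\rho. \tag{18}$$

### B.1 Proof of Theorem 5.1

**Step 1: accepted steps descend.** Let $x$ be one of $x_1,\dots,x_T$. A trial from $x$ with parameter $t$ has length

$$s=t/G(x)\le\tau/G(x)\le R(x)/K.$$

If Theorem 4.6(a) holds, the trial is accepted, and $f$ decreases along it at rate at least $7G(x)/8$.

Otherwise $x$ lies in a neck. At the point $x-s\nu(x)$, the model gradient in (5) is $\nabla f(x)/(1-\varsigma s/\rho)$. Hence every trial with $s\le\rho/10$ is accepted.

By (5) and (6), a point of the trial segment at distance at least $0.4\rho$ from $x$ fails the test, unless it lies in $B(c,\rho/10)$. If the endpoint lies in that ball, the midpoint is at distance between $0.45\rho$ and $0.55\rho$ from $x$, so the midpoint fails. Thus every accepted trial has $s<0.4\rho$. By (5), $f$ decreases along it at rate at least $G(x)/2$.

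In both cases, $f$ is decreasing along each accepted segment and falls by at least $t/2$. So at most $2\Delta/\tau$ trials with $t=\tau$ are accepted. Every other accepted trial doubles $t$, and there cannot be more doublings than halvings. If $J$ is the number of rejections, then

$$T\le2\Delta/\tau+2J. \tag{19}$$

**Step 2: rejections at one point.** Call an iterate *slow* if a trial from it is rejected. A slow point $x$ lies in a neck. When the method leaves $x$, its step is longer than $\rho/20$, because the preceding trial was twice as long and was rejected.

Suppose the method arrived at $x$ from $x'$. The acceptance test gives $\frac45G(x)\le G(x')\le\frac43G(x)$. Hence $\|x-x'\|\le\tau/G(x')\le R(x)$, and (6) forces $\|x-x'\|<9\rho$. The first trial from $x$ therefore has length at most $2\cdot\frac43\cdot9\rho=24\rho$. After eight halvings this is below $\rho/10$, so at most eight rejections occur at $x$.

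If the initial point is slow, its first trial has length at most $R/K\le(1+H)\rho/10$. So at most $1+\log_2(1+H)$ rejections occur there.

**Step 3: the number of slow points.** Let $S(x)$ and $U(x)$ be the connected components containing $x$ of $\{f\le f(x)\}$ and $\{f\ge f(x)\}$, respectively. By Step 1, the sets $S(x_k)$ decrease with $k$ and the sets $U(x_k)$ increase. Let $x$ be slow, and let $x^+$ be the next distinct iterate. All spheres below are centered at $c$.

Suppose $\varsigma=1$. Then $0.6\rho\le\|x^+-c\|\le0.95\rho$. By (18), $f>f(x^+)$ on the sphere of radius $0.97\rho$, so $S(x^+)$ lies inside that sphere. Also $f<f(x)$ on the sphere of radius $0.99\rho$, and $f$ decreases on the radial segment from $x$ to it. So $S(x)$ contains the latter sphere. Comparing diameters, any later slow point with $\varsigma=1$ has radius $\rho'\le\frac{0.97}{0.99}\rho$.

Suppose $\varsigma=-1$. Then $1.05\rho\le\|x^+-c\|\le1.4\rho$. In the same way, $U(x)$ lies inside the sphere of radius $1.01\rho$, and $U(x^+)$ contains the sphere of radius $1.03\rho$. Any later slow point with $\varsigma=-1$ therefore has radius $\rho'\ge\frac{1.03}{1.01}\rho$.

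At every slow point, a rejection implies $\rho<10\tau/G(x)$, and $G(x)\ge\gamma(x)>\epsilon$. Together with Theorem 4.6(b), this gives

$$\frac{e^{-2H}\epsilon}{100L}\le\rho\le\frac{10\epsilon}{KL}\le\frac{\epsilon}{100L}.$$

So there are at most $C(1+H)$ slow points of each sign. By Step 2, $J\le C(1+H)$, and (19) proves the bound on $T$. The bound on $H$ follows from $e^h=G/\gamma$. For the last statement, $\tau=4\Delta/T$ would turn the bound into $T\le T/2+C(1+H)$, which is false. □

### B.2 Proofs of Theorems 5.3–5.5

If $x$ lies in a neck, then by (18) its level set misses the sphere of radius $2\rho$ about $c$. This contradicts Assumption 5.2. Under that assumption, Theorem 4.6(a) therefore holds at every noncritical point.

*Proof of Theorem 5.3.* Every $\eta\le e^{-2h(x)}/(KL)$ gives a step of length at most $R(x)/K$, and so passes the Armijo test. This threshold is below $1$, so the accepted $\eta$ is at least half of it. The decrease is at least $\eta G(x)^2/2\ge\gamma(x)^2/(4KL)$. □

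*Proof of Theorem 5.4.* Condition on $x_k$, and put $a=2\sigma e^{h(x_k)}/\sqrt T$. By Chebyshev's inequality, each minibatch gradient is within $a$ of $\nabla f(x_k)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-\beta/T$. In that event the selected ball has radius at most $2a$ and contains one of these good estimates. So $\|v_k-\nabla f(x_k)\|\le3a$. With probability at least $1-\beta$, this holds for all $k\le T$.

Suppose the conclusion fails on this event, and write $G=G(x_k)$. Since $\gamma(x_k)^2>576\sigma^2/T$, we have $\|v_k-\nabla f(x_k)\|\le G/4$. Since $\gamma(x_k)^2>4KL\bar\Delta/T$, the step has length at most $4\bar\Delta/(TG)\le R(x_k)/K$. Along the step,

$$\|\nabla f-v_k\|\le3G/8\le\|v_k\|/2.$$

Each of the $T$ steps therefore lowers $f$ by at least $3\bar\Delta/(2T)$. The total decrease exceeds $\Delta$, a contradiction. □

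*Proof of Theorem 5.5.* Choose a block $j$ for which $a=e^{-h_j(x)}\|\nabla_{x^j}f(x)\|$ is at least $\gamma(x)/\sqrt m$.

In the warped case $m=2$, and Theorem 4.7 bounds the Euclidean Hessian on the fiber by the constant $21Le^{2h_j(x)}$. The Armijo step in this block has $\eta\ge e^{-2h_j(x)}/(42L)$. It gains at least $a^2/(84L)\ge\gamma(x)^2/(168L)$.

In the cross-warped case, $h_j$ is constant on the fiber. Lemma A.3 applies with $\underline h=h_j(x)$ and $\Lambda=1+\log(\gamma(x)/a)\le1+\log m$. Points of the ball in that lemma are within Riemannian distance $a/(1000L)$ of $x$, so $Z=Y$ there. Hence $\nabla_{x^j}f=e^{2h_j}Y^j$ changes by at most a tenth of its norm on this ball. The Armijo step in the block has $\eta\ge e^{-2h_j(x)}/(2000L\Lambda)$, and it gains at least $a^2/(4000L\Lambda)$. □

## C PROOF FOR SECTION 6

We build a cusp and hide its tip at a random leaf of a binary tree.

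**The cusp.** For $r>0$, let

$$\ell(r)=\log(e+1/r),\qquad\omega(r)=1+\frac1{r\ell(r)},\qquad F(r)=\int_1^r\omega(s)\,ds .$$

On $\mathbb R^n\setminus\{0\}$, put $f_0=F(\|x\|)$ and $h_0=\log\omega(\|x\|)$. Then $\gamma\equiv1$ and $\mathsf Cf_0=r^{-1}(r\omega)'P$, where $r=\|x\|$. Differentiation gives

$$0\le(r\omega)'\le1+\frac1{r\ell^2}\le\min\{\omega,\ Cr\omega^2\}.$$

The computation in the proof of Theorem 4.2 is pointwise, so the matrix (2) for $(f_0,h_0)$ has norm at most $C\omega^2$. The display also shows that $\omega$ is nonincreasing, $\|\nabla^2f_0\|\le\omega/r$ and $\|\nabla h_0\|\le1/r$.

**Hiding the tip.** Let $\kappa=N^{-2}$ and $r_j=\kappa^j$. Take independent uniform signs $\xi_1,\dots,\xi_N$, and put $c_0=0$ and $c_j=c_{j-1}+2\xi_jr_je_1$. Let $B_j$ be the closed ball of radius $r_j$ about $c_j$. For large $N$, the two candidates for $B_j$ are disjoint and lie in $B(c_{j-1},r_{j-1}/4)$.

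Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Define

$$\Xi(x)=x-\sum_{j=1}^N(c_j-c_{j-1})\,\chi\big(\|x-c_{j-1}\|/r_{j-1}\big).$$

On $B_N$ we have $\Xi(x)=x-c_N$, and outside $B_N$ we have $\|\Xi\|>r_N$. The map $\Xi$ is locally a translation, except on the disjoint shells $r_{j-1}/4\le\|x-c_{j-1}\|\le r_{j-1}/2$. On such a shell, $r=\|\Xi\|$ lies in $[r_{j-1}/5,r_{j-1}]$, and

$$\|D\Xi-I\|\le C\kappa,\qquad\|D^2\Xi\|\le C\kappa/r .$$

By the chain rule, replacing $(f_0,h_0)$ with $(f_0\circ\Xi,h_0\circ\Xi)$ changes (2) by at most $C\kappa\omega/r$. For $r\ge r_N$ and large $N$, we have $r\omega\ge1/\ell(r_N)\ge\kappa$. So the change is at most $C\omega^2$. The new pair is therefore $C$-smooth away from $c_N$, and it has $|\gamma-1|\le C\kappa$.

**Capping the tip.** Choose a smooth $\psi$ that is the identity on $[F(r_N),\infty)$ and constant on $(-\infty,F(r_N)-1]$, with $0\le\psi'\le1$ and $|\psi''|\le2$. Set $f=\psi\circ f_0\circ\Xi$. For large $N$ we have $F(r_N)-F(r_N^4)>1$, so $f$ is constant on $B(c_N,r_N^4)$.

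Let $h$ be $h_0\circ\Xi$ multiplied by a cutoff that equals $1$ outside this ball and vanishes on the concentric ball of half the radius. Then $f$ is $C$-smooth on all of $\mathbb R^n$, and

$$0\le h\le\log\omega(r_N^4/2)\le9N\log N.$$

Also $f(0)\le0$ and $\inf f\ge F(r_N)-1\ge-C\log N$. Outside $B_N$ we have $\gamma>1/2$.

**Counting queries.** After a query at $x$, reveal the signs up to the first index $j\ge1$ with $x\notin B_j$. If $x\in B_N$, reveal all of them. The revealed signs determine $f$ and $h$ near $x$.

Suppose $i$ signs have been revealed so far. The remaining signs are still uniform. For $l\ge1$, the $2^l$ candidates for $B_{i+l}$ are disjoint, so the next query lies in $B_{i+l}$ with probability at most $2^{-l}$. Each query therefore reveals at most $1+\sum_{l\ge1}2^{-l}=2$ new signs in expectation.

A query with $\gamma\le1/2$ lies in $B_N$, and after it all $N$ signs are known. By Markov's inequality, this happens within $N/4$ queries with probability at most $1/2$. □
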